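# A Pólya–Szegő inequality for the log-concave projection, with applications to kernel density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The log-concave projection maps a density on $\mathbb R^d$ to its best log-concave approximation in the sense of maximum likelihood. For every density with finite mean and integrable weak gradient, the score of the projection is shown to be dominated in convex order by the score of the original density. In particular, projection increases neither the Fisher information, nor the total variation, nor the Lipschitz constant of the log-density.

Applied to a kernel estimate, the projection never increases the error of the score, measured by the Fenchel–Young divergence of the target. This holds for every sample, every dimension and every log-concave target. Rates for the density and the score follow when the Hessian of the log-density of the target is bounded and uniformly negative definite. For bandwidths slightly above the optimal order, the estimate is asymptotically normal wherever this Hessian is continuous and negative definite.

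Key words: Convex order, Fisher information, log-concavity, nonparametric density estimation, rearrangements, score function

## Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$, and consider the kernel estimator

$$\hat f(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h(x)=h^{-d}K(x/h).\tag{1}$$

If $f$ is known to be log-concave, one would like to correct the shape of $\hat f$ without making it rougher or less accurate. For $d=1$, Birke (2008) rearranges the derivative of $\log\hat f$ in decreasing order. This keeps the distribution of that derivative and, under bandwidth conditions, the normal limit of $\hat f$. Her simulations suggest that the correction also reduces the error. The construction relies on the order of the real line, and no finite sample inequality is given for it.

For monotone functions such inequalities are known. Rearrangement reduces all $L^p$ errors (Chernozhukov, Fernández-Val and Galichon, 2009), and so does the likelihood projection of a kernel estimate (Eggermont and LaRiccia, 2000). For convexity, Chen et al. (2021) obtain a contraction in the supremum norm.

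In any dimension a log-concave correction is provided by the likelihood projection $\Pi$ of Cule and Samworth (2010) and Dümbgen, Samworth and Schuhmacher (2011). The latter authors show that $\Pi$ decreases all convex moments and is continuous. Barber and Samworth (2021) determine its local Hölder exponent. These results do not bound derivatives, and the projection of an analytic density can have a kink. Chen and Samworth (2013) obtain smoothness by a further convolution. On the line, Feng et al. (2024) construct a different projection, which acts directly on the score and decreases the Fisher information.

The aim here is to show that $\Pi$ itself controls the distribution of the score, although no derivative occurs in its definition. If $g$ has a finite mean and an integrable weak gradient, then so has $\Pi g$, and

$$\int\Phi\Big(-\frac{\nabla \Pi g}{\Pi g}\Big)\Pi g\;\le\;\int\Phi\Big(-\frac{\nabla g}{g}\Big)g\qquad\text{for every convex }\Phi .\tag{2}$$

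This is a counterpart, with log-concavity in place of symmetry, of the rearrangement inequality of Pólya and Szegő (1951). It seems to be new even for $\Phi(p)=|p|^2$. A score form of the classical symmetrization inequality is used by Ercan (2026). Total variation bounds for Wasserstein projections are due to De Philippis et al. (2016).

Section 1 proves (2) with a remainder term and derives an information inequality for misspecified log-concave likelihoods. Section 2 treats the estimator $\Pi\hat f$: error reduction, rates and asymptotic normality. Section 3 gives examples which mark the limits of these results.

## 1 Projection as a substitute for rearrangement

Let $\mathcal D$ be the set of probability densities on $\mathbb R^d$ with finite first moment, and let $\mathcal D^1=\mathcal D\cap W^{1,1}(\mathbb R^d)$. Convex functions take values in $(-\infty,\infty]$ and are proper and lower semicontinuous. Let $\mathcal C$ be the set of those which tend to infinity as $|x|\to\infty$. Each $w\in\mathcal C$ satisfies $w(x)\ge a|x|-b$ for some $a>0$ and $b$.

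The following facts are from Dümbgen, Samworth and Schuhmacher (2011, Theorem 2.2, Remark 2.3 and Theorem 2.15).

**(P1)** For $g\in\mathcal D$ the functional $L_g(w)=\int wg+\int e^{-w}$ has a unique minimizer $u\in\mathcal C$. The minimum is finite, and $\Pi g=e^{-u}$ is a probability density.

**(P2)** $\int V\,\Pi g\le\int Vg$ for every convex $V$.

**(P3)** If $g_n\to g$ weakly and the first absolute moments converge, then $\Pi g_n\to\Pi g$ locally uniformly in the interior of $\{\Pi g>0\}$.

A log-concave density is its own projection. Write $\Omega$ for the interior of $\{u<\infty\}$. Both $g$ and $\Pi g$ vanish almost everywhere outside $\Omega$.

The score of a nonnegative $g\in W^{1,1}$ is $s_g=-\nabla g/g$ on $\{g>0\}$. Since $\nabla g=0$ almost everywhere on $\{g=0\}$, we have $s_gg=-\nabla g$ and $\int s_gg=0$. For convex $\Phi$ put

$$I_\Phi(g)=\int\Phi(s_g)\,g\in(-\infty,\infty].$$

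If $\Phi$ is finite and differentiable, let $D_\Phi(q,p)=\Phi(q)-\Phi(p)-\nabla\Phi(p)\cdot(q-p)\ge0$.

**Theorem 1** *Let $g\in\mathcal D^1$. Then $\Pi g\in\mathcal D^1$, and $I_\Phi(\Pi g)\le I_\Phi(g)$ for every convex $\Phi$. If $\Phi$ is finite and differentiable, then*

$$I_\Phi(\Pi g)+\int D_\Phi(s_g,s_{\Pi g})\,g\;\le\; I_\Phi(g).\tag{3}$$

*If in addition $\Phi$ is strictly convex and $I_\Phi(g)<\infty$, then $I_\Phi(\Pi g)=I_\Phi(g)$ holds if and only if $g$ is log-concave.*

The proof compares $u$ with the solution of an elliptic equation built from the first variation of $I_\Phi$. Testing a variational inequality with a resolvent that preserves the constraint is an idea of Brezis and Stampacchia (1968); see also Matthes, McCann and Savaré (2009). That the resolvent preserves convexity will follow from the two-point maximum principle of Korevaar (1983).

Call $\Phi$ *regular* if it is nonnegative and $C^\infty$, and $D^2\Phi$ is positive definite everywhere. For such $\Phi$ define

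$$H(p)=p\cdot\nabla\Phi(p)-\Phi(p),\qquad \mathcal Aw=\operatorname{div}\big(\nabla\Phi(\nabla w)\big)-H(\nabla w).$$

The divergence term equals $\operatorname{tr}(D^2\Phi(\nabla w)D^2w)$. Write $\langle x\rangle=(1+|x|^2)^{1/2}$.

**Lemma 1** *Let $\Phi$ be regular and $\tau>0$. Let $V\in C^\infty(\mathbb R^d)$ be convex, with bounded derivatives of all positive orders. Then there is a smooth convex function $w$ such that*

$$w-\tau\mathcal Aw=V,\tag{4}$$

*and $w-V$, $\nabla w$ and $D^2w$ are bounded.*

**Proof.** We use the following form of the maximum principle. If a $C^2$ function $\zeta$ on a Euclidean space is bounded above, there are points $x_j$ with

$$\zeta(x_j)\to\sup\zeta,\qquad|\nabla\zeta(x_j)|\le 1/j,\qquad D^2\zeta(x_j)\preceq \mathrm{Id}/j.\tag{5}$$

It suffices to maximize $\zeta-\langle\cdot\rangle/j$.

*Existence.* Fix $\gamma\in(0,1)$, and let $C_b^{m,\gamma}$ denote the global Hölder spaces on $\mathbb R^d$. The function $\mathcal AV$ and all its derivatives are bounded. For $\theta\in[0,1]$ consider

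$$w-\tau\mathcal Aw=V_\theta:=V-(1-\theta)\tau\mathcal AV,\qquad w=V+z,\quad z\in C_b^{2,\gamma}.\tag{6}$$

For $\theta=0$ a solution is $z=0$. We show that the set of $\theta$ for which (6) is solvable is open and closed.

The map $z\mapsto z-\tau\mathcal A(V+z)$ is continuously differentiable from $C_b^{2,\gamma}$ to $C_b^{0,\gamma}$. Its derivative has the form

$$\zeta\mapsto\zeta-\tau\operatorname{tr}\big(D^2\Phi(\nabla w)D^2\zeta\big)+b\cdot\nabla\zeta .$$

The coefficients lie in $C_b^{0,\gamma}$, and the operator is uniformly elliptic because $\nabla w$ is bounded. Such an operator, with zero order coefficient one, is an isomorphism from $C_b^{2,\gamma}$ onto $C_b^{0,\gamma}$ (Krylov, 1996, Section 4.3). The implicit function theorem gives openness.

For closedness we bound the solutions uniformly in $\theta$. Every solution is smooth by interior regularity. At the points (5) for $\zeta=z$ we have $\mathcal Aw(x_j)\le\mathcal AV(x_j)+o(1)$. Together with the same argument for $-z$, this gives $\sup|z|\le\tau\sup|\mathcal AV|$.

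For a unit vector $e$, the bounded function $\zeta=e\cdot\nabla w$ solves

$$\zeta-\tau\operatorname{div}\big(D^2\Phi(\nabla w)\nabla\zeta\big)+\tau\nabla H(\nabla w)\cdot\nabla\zeta=e\cdot\nabla V_\theta.\tag{7}$$

After the divergence is expanded, the coefficient of $\nabla\zeta$ is bounded for each individual solution. Hence (5) yields $\sup|\nabla w|\le\sup|\nabla V_\theta|$, which is bounded uniformly in $\theta$.

In its divergence form, equation (7) therefore has ellipticity constants, coefficients and right side bounded independently of $\theta$. The De Giorgi–Nash estimate on unit balls (Gilbarg and Trudinger, 2001, Theorem 8.24) bounds $\nabla w$ uniformly in $C_b^{0,\gamma'}$ for some $\gamma'>0$.

Now read (6) as a linear equation for $z$ with leading coefficients $\tau D^2\Phi(\nabla w)$. The interior Schauder estimate (ibid., Theorem 6.2) bounds $z$ in $C_b^{2,\gamma'}$. Thus $\nabla w$ is uniformly Lipschitz, and a second application bounds $z$ in $C_b^{2,\gamma}$. Closedness follows from the Arzelà–Ascoli theorem. Taking $\theta=1$ gives a solution of (4).

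*Convexity.* Put $m=(x+y)/2$ and $c(x,y)=2w(m)-w(x)-w(y)$. Since $V$ is convex, $c\le4\sup|z|$. Apply (5) to $c$ on $\mathbb R^{2d}$. The gradient condition gives

$$\nabla w(m_j)-\nabla w(x_j)\to0,\qquad\nabla w(m_j)-\nabla w(y_j)\to0.$$

The Hessian condition in the directions $(\xi,\xi)$ gives

$$2D^2w(m_j)-D^2w(x_j)-D^2w(y_j)\preceq 2\,\mathrm{Id}/j .$$

Since $\nabla w$ and $D^2w$ are bounded, it follows that

$$\limsup_j\,\big[2\mathcal Aw(m_j)-\mathcal Aw(x_j)-\mathcal Aw(y_j)\big]\le0.$$

Equation (4) and the convexity of $V$ now imply $\sup c\le0$. $\square$

**Proof of Theorem 1.** Let $\Pi g=e^{-u}$.

*Step 1: regular $\Phi$ with $I_\Phi(g)<\infty$.* We have $\Phi(q)=D_\Phi(q,p)-H(p)+\nabla\Phi(p)\cdot q$. For $w$ as in Lemma 1 and any nonnegative $\rho\in W^{1,1}$, integration by parts therefore gives

$$I_\Phi(\rho)=\int\rho\,\mathcal Aw+\int D_\Phi(s_\rho,\nabla w)\,\rho.\tag{8}$$

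For large $k$, the functions $\inf_y\{u(y)+k|x-y|\}$ are convex and $k$-Lipschitz. They increase to $u$ and have a common lower bound $a|x|-b$ with $a>0$. Mollify them symmetrically at radius $k^{-2}$ and subtract $1/k$. The resulting functions $V_k$ satisfy the assumptions of Lemma 1, and $V_k\le u$. By dominated convergence $e^{-V_k}\to\Pi g$ in $L^1$. Put

$$\varepsilon_k=\int e^{-V_k}-1\ge0,\qquad\tau_k=\varepsilon_k^{1/2}+1/k.$$

Let $w_k$ solve (4) with $V_k$ and $\tau_k$. Then $w_k\in\mathcal C$ and $g_k=e^{-w_k}\in W^{1,1}$. Write $R_k=\int D_\Phi(s_g,\nabla w_k)g$. Applying (8) to $g$ and to $g_k$ gives

$$\tau_k\big[I_\Phi(g)-R_k-I_\Phi(g_k)\big]=\int(w_k-V_k)(g-g_k).\tag{9}$$

Because $w_k$ is convex, it competes with $u$ in (P1). Hence

$$\int w_kg+\int g_k\ge\int ug+1\ge\int V_kg+1.$$

The right side of (9) is therefore at least

$$1-\int g_k+\int g_k\log\frac{g_k}{e^{-V_k}}\;\ge\;-\varepsilon_k+\int\big(g_k^{1/2}-e^{-V_k/2}\big)^2,$$

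where we used $r\log(r/t)-r+t\ge(\sqrt r-\sqrt t)^2$. Consequently

$$I_\Phi(g_k)+R_k+\frac1{\tau_k}\int\big(g_k^{1/2}-e^{-V_k/2}\big)^2\le I_\Phi(g)+\frac{\varepsilon_k}{\tau_k}.\tag{10}$$

All terms on the left are nonnegative, and both $\tau_k$ and $\varepsilon_k/\tau_k$ tend to zero. Thus $g_k\to\Pi g$ in $L^1$.

Along a subsequence, $w_k\to u$ almost everywhere in $\Omega$. By convexity the convergence is locally uniform in $\Omega$, and $\nabla w_k\to\nabla u$ wherever $u$ is differentiable (Rockafellar, 1970, Theorems 10.8 and 24.5). Fatou's lemma in (10) gives

$$\int\Phi(\nabla u)\,\Pi g+\int D_\Phi(s_g,\nabla u)\,g\le I_\Phi(g).\tag{11}$$

*Step 2: $\Pi g$ belongs to $W^{1,1}$.* Choose $r_j\uparrow\infty$ with $\int(|s_g|-r_j+1)_+\,g\le2^{-j}$. Let $\Phi$ be $\langle p\rangle$ plus the sum of the functions $(|p|-r_j)_+$, each mollified at radius one. The sum is locally finite. Thus $\Phi$ is regular, $\Phi(p)/|p|\to\infty$ and $I_\Phi(g)<\infty$.

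Take the subsequence from Step 1 for this $\Phi$, and let $T_r$ be the metric projection onto the ball of radius $r$ about the origin. For fixed $r$,

$$g_kT_r(\nabla w_k)\to\Pi g\;T_r(\nabla u)\quad\text{in }L^1.$$

By (10) and (11), removing $T_r$ changes these functions in $L^1$ by at most a constant times $\sup_{|p|\ge r}|p|/\Phi(p)$, uniformly in $k$. Hence $\nabla g_k=-g_k\nabla w_k\to-\Pi g\,\nabla u$ in $L^1$. This proves $\Pi g\in\mathcal D^1$ and $s_{\Pi g}=\nabla u$.

*Step 3: general $\Phi$.* Assume $I_\Phi(g)<\infty$, since otherwise there is nothing to prove. Both scores have mean zero, so after subtracting an affine function we may assume $\Phi\ge0$. Mollify $\inf_q\{\Phi(q)+j|p-q|\}$ at radius $j^{-2}$ and add $\langle p\rangle/j$. This gives regular functions $\Phi_j$ with

$$\Phi_j\to\Phi\ \text{pointwise},\qquad\Phi_j\le\Phi+2\langle\cdot\rangle/j.$$

If $\Phi$ is finite and differentiable, then also $\nabla\Phi_j\to\nabla\Phi$. Both inequalities of the theorem follow from (11) for $\Phi_j$ and Fatou's lemma.

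Finally, if $\Phi$ is strictly convex and $I_\Phi(\Pi g)=I_\Phi(g)<\infty$, then (3) gives $s_g=\nabla u$ almost everywhere on $\{g>0\}$. Hence $ge^u\in W^{1,1}_{\rm loc}(\Omega)$ has zero gradient. It is constant on $\Omega$, so $g=\Pi g$. The converse is clear. $\square$

The next lemma shows that $\nabla u$ has the same law under $g$ as under $\Pi g$. The variation in its proof is a standard one for Monge–Ampère equations; see Berman and Berndtsson (2013).

**Lemma 2** *Let $g\in\mathcal D$ and $\Pi g=e^{-u}$. Then $\int\chi(\nabla u)g=\int\chi(\nabla u)\Pi g$ for every bounded measurable $\chi$.*

**Proof.** It suffices to treat continuous $\chi$. With $u^*$ the Legendre transform of $u$, put

$$u_t(x)=\sup_p\{p\cdot x-u^*(p)-t\chi(p)\}.$$

Then $u_t\in\mathcal C$ has the same domain as $u$, and $|u_t-u|\le|t|\sup|\chi|$ there.

Let $u$ be differentiable at $x\in\Omega$, and let $p_t$ attain the supremum up to $t^2$. Then $u(y)\ge u(x)+p_t\cdot(y-x)-O(|t|)$ uniformly in $y$. So $p_t$ stays bounded as $t\to0$, and its only possible limit point is $\nabla u(x)$. Moreover,

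$$-t\chi(\nabla u(x))\le u_t(x)-u(x)\le-t\chi(p_t)+t^2.$$

Thus $\partial_tu_t(x)|_{t=0}=-\chi(\nabla u(x))$. The function $t\mapsto L_g(u_t)$ is minimal at zero, and differentiating it by dominated convergence proves the claim. $\square$

Let $J(g)=\int s_gs_g^\top g$ be the Fisher information matrix.

**Corollary 1** *Let $g\in\mathcal D^1$.*

*(a) We have $\int|\nabla\Pi g|\le\int|\nabla g|$. If $\log g$ is $L$-Lipschitz on $\mathbb R^d$, then so is $\log\Pi g$.*

*(b) If $J(g)$ is finite, then $J(\Pi g)\preceq J(g)$. Moreover, $A=\int s_{\Pi g}s_g^\top g$ is invertible, and*

$$A^{-1}\Big(\int s_{\Pi g}s_{\Pi g}^\top\,g\Big)A^{-\top}\;\preceq\;J(\Pi g)^{-1}\;\preceq\;\operatorname{Cov}(g),\tag{12}$$

*where the last inequality presupposes finite second moments.*

**Proof.** For (a) take $\Phi(p)=|p|$, and then the function that is $0$ for $|p|\le L$ and $\infty$ otherwise.

For (b) take $\Phi(p)=(\xi\cdot p)^2$. This gives $J:=J(\Pi g)\preceq J(g)$. The matrix $J$ is positive definite, because no density is constant in a direction. By Lemma 2, the integral in (12) equals $J$. Expanding the square in (3) then gives $\xi^\top A\xi\ge\xi^\top J\xi$.

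Hence $M=J^{-1/2}AJ^{-1/2}$ satisfies $|M\xi|\ge|\xi|$, and

$$A^{-1}JA^{-\top}=J^{-1/2}M^{-1}M^{-\top}J^{-1/2}\preceq J^{-1}.$$

The Cramér–Rao inequality and (P2) give $J^{-1}\preceq\operatorname{Cov}(\Pi g)\preceq\operatorname{Cov}(g)$. $\square$

**Remark 1** The left side of (12) is the sandwich covariance of the location M-estimator with loss $-\log\Pi g$ when the errors have density $g$. So the variance computed from the log-concave model is conservative under misspecification. It also never exceeds the variance of least squares, in the spirit of Chernoff and Savage (1958). This complements Feng et al. (2024), who show that the same loss can be far less efficient than the best convex loss. The statement concerns the population loss; estimation of the loss is not considered here.

## 2 Shape constrained estimators

Define

$$\hat f_{lc}=\Pi\hat f.$$

If $K\in\mathcal D^1$, as for the Gaussian and Epanechnikov kernels, then $\hat f\in\mathcal D^1$. By Theorem 1, $\hat f_{lc}$ is then a log-concave density in $\mathcal D^1$ whose score is dominated in convex order by that of $\hat f$.

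### 2.1 Reduction of the error

Let $f=e^{-\psi}$ be a log-concave density and $g\in\mathcal D^1$. Besides $\mathrm{KL}(g|f)=\int g\log(g/f)$, consider the Fenchel–Young divergence

$$B(g|f)=\int\big[\psi(x)+\psi^*(s_g(x))-x\cdot s_g(x)\big]\,g(x)\,dx.$$

The bracket is nonnegative and vanishes exactly when $s_g(x)$ is a subgradient of $\psi$ at $x$. Thus $B$ measures the error of the score. It is the energy in the logarithmic Sobolev inequality of Gentil (2008). For standard normal $f$ it is half the Fisher divergence

$$F(g|f)=\int|s_g-s_f|^2g.$$

**Theorem 2** *For every $g\in\mathcal D^1$ and every log-concave density $f=e^{-\psi}$,*

$$B(\Pi g|f)\le B(g|f)\qquad\text{and}\qquad\mathrm{KL}(\Pi g|f)\le\mathrm{KL}(g|f).\tag{13}$$

*If $\psi\in C^2(\mathbb R^d)$ and $\alpha\,\mathrm{Id}\preceq D^2\psi\preceq\beta\,\mathrm{Id}$ with $\alpha>0$, then*

$$F(\Pi g|f)+F(g|\Pi g)\le\frac\beta\alpha\,F(g|f).\tag{14}$$

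With $g=\hat f$, these inequalities hold for every sample and every bandwidth. The Kullback–Leibler part is known (cf. Csiszár and Matúš, 2003) and is included for use below.

**Proof.** Let $\chi\ge0$ be smooth, compactly supported and radially nonincreasing, with $\chi(0)=1$. As $r\to\infty$,

$$\int\chi(x/r)\,x\cdot s_g\,g=\int\big[d\,\chi(x/r)+(x/r)\cdot\nabla\chi(x/r)\big]g\to d.$$

Insert the factor $\chi(x/r)$ in the definition of $B$. Since $\psi$ and $\psi^*$ have affine minorants, monotone convergence gives

$$B(g|f)=\int\psi g+I_{\psi^*}(g)-d.\tag{15}$$

The same identity holds for $\Pi g$. Projection does not increase the first term, by (P2), or the second, by Theorem 1.

Differentiating $L_g(tu)$ at $t=1$ gives $\int ug=\int u\,\Pi g$. Hence, by (P2),

$$\mathrm{KL}(g|f)=\mathrm{KL}(g|\Pi g)+\int(\psi-u)g\ge\mathrm{KL}(\Pi g|f).$$

Under the Hessian bounds,

$$\frac{|q-p|^2}{2\beta}\le D_{\psi^*}(q,p)\le\frac{|q-p|^2}{2\alpha},$$

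and the bracket in $B$ equals $D_{\psi^*}(s_g,\nabla\psi)$. Now (14) follows from (15), (P2) and (3) with $\Phi=\psi^*$. $\square$

Identity (15) also leads to a characterization of log-concavity. For $\rho,g\in\mathcal D^1$, say that $\rho$ *improves on* $g$ if $\int V\rho\le\int Vg$ and $I_\Phi(\rho)\le I_\Phi(g)$ for all convex $V$ and $\Phi$. In words, $\rho$ is no more spread out and no rougher than $g$.

**Corollary 2** *A density $g\in\mathcal D^1$ is log-concave if and only if no other density in $\mathcal D^1$ improves on it.*

**Proof.** By (P2) and Theorem 1, $\Pi g$ improves on $g$. It differs from $g$ unless $g$ is log-concave.

Conversely, let $g=e^{-\psi}$ be log-concave and let $\rho$ improve on it. By (15), $B(\rho|g)\le B(g|g)=0$. So $\rho$ vanishes almost everywhere outside the domain of $\psi$, and $s_\rho=\nabla\psi$ almost everywhere on $\{\rho>0\}$. As at the end of the proof of Theorem 1, this forces $\rho=g$. $\square$

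**Remark 2** Suppose that the objective and the constraints of a minimization problem over $\mathcal D^1$ are nondecreasing in any collection of the quantities $\int Vg$ and $I_\Phi(g)$. Then the problem may be restricted to log-concave densities. Neither convexity of the problem nor an Euler equation is needed.

For example, take $g=|v|^q$ supported in a convex body and $\Phi=|\cdot|^q$ with $q>1$. The equality case of Theorem 1 recovers the log-concavity of the first Dirichlet eigenfunction of the $q$-Laplacian (Brascamp and Lieb, 1976; Sakaguchi, 1987).

### 2.2 Rates for the density and the score

From now on let $K=\kappa^2$, where $\kappa$ is smooth, even and supported in the unit ball, with $\int\kappa^2=1$.

**Theorem 3** *Let $f=e^{-\psi}$ with $\psi\in C^2(\mathbb R^d)$ and $\alpha\,\mathrm{Id}\preceq D^2\psi\preceq\beta\,\mathrm{Id}$, where $\alpha>0$. For $n\ge4$ and $0<h\le(\log n)^{-1/2}$,*

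$$E\,\mathrm{KL}(\hat f_{lc}|f)\le C\Big(h^4+\frac{(\log n)^{d/2}}{nh^d}\Big),\qquad E\,F(\hat f_{lc}|f)\le C\Big(h^2+\frac{(\log n)^{d/2}}{nh^{d+2}}\Big),$$

*where $C$ depends only on $d,\alpha,\beta$ and $K$.*

Up to logarithms, a single bandwidth $h\asymp n^{-1/(d+4)}$ thus gives the orders $n^{-4/(d+4)}$ and $n^{-2/(d+4)}$. These are the usual orders for a twice differentiable density and its gradient. Wibisono, Wu and Yang (2024) obtain the second order for an unconstrained score estimator, with the loss weighted by $f$.

**Proof.** By Theorem 2 it suffices to prove both bounds for $\hat f$. We may assume that $\psi$ is minimal at the origin. Then $|\nabla\psi(x)|\le\beta|x|$ and

$$\bar f(x):=\sup_{|y-x|\le1}f(y)\le Ce^{-\alpha|x|^2/4}.$$

Choose $r=C(\log n)^{1/2}$ such that $\int_{|x|>r}\bar f^{1/2}\le C/n$. Put $f_h=E\hat f$. Then $f_h\le\bar f$ and $\operatorname{Var}\hat f\le Cf_h/(nh^d)$.

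*The density.* Jensen's inequality gives, pointwise,

$$E\Big[\hat f\log\frac{\hat f}{f_h}\Big]\le f_h\log\Big(1+\frac{C}{nh^df_h}\Big)\le C\min\Big\{\frac1{nh^d},\Big(\frac{f_h}{nh^d}\Big)^{1/2}\Big\}.$$

Use the first bound for $|x|\le r$ and the second for $|x|>r$. This yields $E\,\mathrm{KL}(\hat f|f_h)\le Cr^d/(nh^d)$.

Taylor's formula and the symmetry of $K$ give $e^{-\beta h^2/2}\le f_h(x)/f(x)\le\cosh(\beta h|x|)$. Hence $\mathrm{KL}(f_h|f)\le\int(f_h/f-1)^2f\le Ch^4$. The first claim follows, since $E\,\mathrm{KL}(\hat f|f)=E\,\mathrm{KL}(\hat f|f_h)+\mathrm{KL}(f_h|f)$.

*The score.* The score $s_h$ of $f_h$ equals $K_h*(f\nabla\psi)/f_h$, so $|s_h-\nabla\psi|\le\beta h$. It remains to bound $\int EQ$, where $Q=|s_{\hat f}-s_h|^2\hat f$. For fixed $x$ put

$$K_i=K_h(x-X_i),\qquad G_i=\nabla K_h(x-X_i)+s_h(x)K_i.$$

The $G_i$ are centred and vanish when $K_i=0$. With the convention $0/0=0$, the Cauchy–Schwarz inequality gives

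$$Q=\frac{|n^{-1}\sum_iG_i|^2}{\hat f}\le\frac1n\sum_i\frac{|G_i|^2}{K_i}.\tag{16}$$

Moreover,

$$m(x):=E\frac{|G_1|^2}{K_1}=E\frac{|\nabla K_h(x-X_1)|^2}{K_1}-|s_h|^2f_h\le\frac C{h^2}\sup_{|y-x|\le h}f(y).$$

Thus $\int_{|x|>r}EQ\le C/(nh^2)$.

For $|x|\le r$, the oscillation of $\psi$ on the ball of radius $h$ about $x$ is at most $2\beta h(r+1)\le C$. So $m\le Cf_h/h^2$ there. The event $\{\hat f\ge f_h/2\}$ contributes to $EQ$ at most

$$\frac{2E|G_1|^2}{nf_h}\le\frac{Cm}{nh^df_h}.$$

By (16), independence and Chebyshev's inequality, its complement contributes at most

$$m\,P\Big(\frac1n\sum_{j\ge2}K_j<\frac{f_h}2\Big)\le\frac{Cm}{nh^df_h}.$$

Hence $EQ\le C/(nh^{d+2})$ for $|x|\le r$, and integration finishes the proof. $\square$

### 2.3 Asymptotic normality

**Theorem 4** *Let $f=e^{-\psi}$ be log-concave, with $\psi$ twice continuously differentiable near $x_0$ and $D^2\psi(x_0)$ positive definite. Assume $h\to0$ and $nh^{d+4}/\log n\to\infty$. Then there is a neighbourhood of $x_0$ on which, almost surely, $\hat f_{lc}=\hat f$ for all large $n$. In particular,*

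$$\sqrt{nh^d}\,\big(\hat f_{lc}(x_0)-E\hat f(x_0)\big)\to\mathcal N\Big(0,\ f(x_0)\int K^2\Big)\quad\text{in distribution}.$$

As in Birke (2008), the bandwidth has to be of larger order than $n^{-1/(d+4)}$. The theorem rests on a deterministic locality property.

**Lemma 3** *Let $f=e^{-\psi}$ be log-concave, with $\psi$ finite and strictly convex on an open ball $U$. Let $g_n\in\mathcal D$ converge to $f$ as in (P3) and locally uniformly on $U$. If the $g_n$ are positive and log-concave on $U$, then on each closed ball $S\subset U$ we have $\Pi g_n=g_n$ for all large $n$.*

**Proof.** Write $\Pi g_n=e^{-u_n}$, and $g_n=e^{-v_n}$ on $U$. Let $S_\delta$ be the closed $\delta$-neighbourhood of $S$, and choose $\delta$ with $S_{2\delta}\subset U$. By strict convexity,

$$\eta=\min\big\{\psi(x)+\psi(y)-2\psi\big(\tfrac{x+y}2\big):x\in S_\delta,\ |y-x|=\delta\big\}>0.$$

By (P3) and the assumptions, both $u_n$ and $v_n$ are within $\eta/8$ of $\psi$ on $S_{2\delta}$ for large $n$.

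We first show that $u_n\ge v_n$ on $S_\delta$. Suppose $u_n(x)<v_n(x)$ for some $x\in S_\delta$, and let $\ell$ be an affine function supporting $v_n$ on $U$ at $x$. For $|y-x|=\delta$,

$$\ell(y)\le2v_n\big(\tfrac{x+y}2\big)-v_n(x)\le u_n(y)-\eta/2.$$

So the convex set $\{u_n<\ell\}$, which contains a neighbourhood of $x$, lies in $U$. On this set $g_n\le e^{-\ell}$, and therefore

$$L_{g_n}(\max\{u_n,\ell\})-L_{g_n}(u_n)=\int_{\{u_n<\ell\}}\int_{u_n(y)}^{\ell(y)}\big(g_n(y)-e^{-t}\big)\,dt\,dy<0.$$

This contradicts (P1).

Now let $N$ be the set of points $y$ at which $\nabla u_n(y)$ exists and lies in the compact set $\partial u_n(S)$. It contains almost all of $S$. For $y\in N$, the function $u_n$ is affine on a segment joining $y$ to a point of $S$. By the choice of $\eta$ this segment is shorter than $\delta$. Thus $N\subset S_\delta$, and $g_n\ge\Pi g_n$ on $N$.

Lemma 2 gives $\int_N(g_n-\Pi g_n)=0$. So the two functions agree almost everywhere on $S$, and by continuity everywhere on $S$. $\square$

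**Proof of Theorem 4.** Almost surely $\hat f\to f$ in the sense of (P3), by the law of large numbers and $h\to0$.

On a small closed ball about $x_0$, the derivatives of $E\hat f$ up to order two converge uniformly to those of $f$. The summands of the corresponding derivatives of $\hat f$ are bounded by $Ch^{-d-2}$ and have variance at most $Ch^{-d-4}$. By Bernstein's inequality, a deviation of size $\varepsilon\le1$ at a given point has probability at most $2\exp(-c\varepsilon^2nh^{d+4})$. Derivatives up to order three are bounded by $Ch^{-d-3}$, so it suffices to consider a grid with polynomially many points in $n$.

By the Borel–Cantelli lemma, $\hat f\to f$ in $C^2$ on the ball almost surely. If the ball is small enough, $\hat f$ is therefore eventually positive and log-concave on it, and Lemma 3 applies. The limit law is the classical one for $\hat f(x_0)$. $\square$

## 3 Examples

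All three examples are one-dimensional.

**Example 1 (Inequality (3) is attained).** The projection of $g(x)=\frac12(1+x^2)^{-3/2}$ is the Laplace density $\frac12e^{-|x|}$ (Dümbgen, Samworth and Schuhmacher, 2011, Example 2.9). Here $s_g(x)=3x/(1+x^2)$ and $s_{\Pi g}(x)=\operatorname{sign}x$. Direct integration gives

$$J(g)=\tfrac65,\qquad J(\Pi g)=1,\qquad F(g|\Pi g)=\tfrac15.$$

So (3) is an equality for $\Phi(p)=p^2$, with a nonzero remainder. The first inequality in (12) is an equality as well. Since $(\log g)''$ is bounded while $\log\Pi g$ has a kink, the Lipschitz bound of Corollary 1 has no analogue for second derivatives.

**Example 2 ($B$ cannot be replaced by $F$ in (13), even with a constant).** Let $f(x)=\frac12e^{-|x|}$ and $f_\varepsilon=f(\cdot-\varepsilon)$. The function $e^\varepsilon f-f_\varepsilon$ is nonnegative and vanishes on $[\varepsilon,\infty)$. Take a smooth $\chi\ge0$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$, and put

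$$R(x)=\chi(x)\int_x^\infty(y-x)(e^\varepsilon f-f_\varepsilon)(y)\,dy,\qquad g=f_\varepsilon+R''.$$

The ratio $g/f$ equals $e^{-\varepsilon}$ to the left of $-2$ and $e^{\varepsilon}$ to the right of $-1$. In between it is $1+O(\varepsilon)$ in $C^1$. Thus $g\in\mathcal D^1$ for small $\varepsilon$, and $F(g|f)=O(\varepsilon^2)$.

The integrated difference of the distribution functions of $g$ and $f_\varepsilon$ is $R$. It is nonnegative, has compact support and vanishes at the only knot $\varepsilon$ of $\log f_\varepsilon$. These conditions characterize the projection (ibid., Theorem 2.7), so $\Pi g=f_\varepsilon$. Hence $F(\Pi g|f)=2(1-e^{-\varepsilon})$, and $F(\Pi g|f)/F(g|f)\to\infty$ as $\varepsilon\to0$.

**Example 3 (Exact rearrangement can increase the error).** One could ask for a log-concave correction that keeps the law of the score exactly. Such densities are provided by the moment measure theorem of Cordero-Erausquin and Klartag (2015).

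Let $\rho\in\mathcal D^1$ be log-concave with compact support, and let $g$ be the equal mixture of two translates of $\rho$ with disjoint supports. The scores of $g$ and $\rho$ have the same law. For a log-concave density in $\mathcal D^1$, this law determines the derivative of the density quantile function, and hence the density up to translation. The correction of $g$ must therefore be some $\rho(\cdot-c)$. For the $\mathcal N(0,\sigma^2)$ density $f$,

$$\mathrm{KL}(\rho(\cdot-c)|f)-\mathrm{KL}(g|f)\ge\log2-\frac1{2\sigma^2}\int x^2g,$$

which is positive for large $\sigma$. So no correction that preserves the law of the score satisfies both inequalities in (13). Domination in convex order, as in Theorem 1, is compatible with both.
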